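# A Cost-Independent $O(m^{1+\varepsilon}\log U)$ Algorithm for the Convex Cost Constrained Maximum Flow Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The constrained maximum flow problem asks for a largest $s$–$t$ flow whose cost stays within a budget. We consider networks with $m$ arcs, integer capacities at most $U$, and real-valued convex arc costs that are linear between consecutive integers and are given by an evaluation oracle. For every fixed $\varepsilon>0$, we give a deterministic algorithm that finds an exact optimal flow with $O(m^{1+\varepsilon}\log U)$ arithmetic operations and evaluations, whatever the costs and the budget. This replaces the shortest path factor in the bound of Ahuja and Orlin by $m^\varepsilon$. Deterministic algorithms need $\Omega(m\log U)$ evaluations. When $U$ is polynomial in $m$, the algorithm also works online. Through $Q$ capacity decreases, cost increases and budget cuts, it decides exactly whether a prescribed integer flow value can still be reached, in total time $O((m+Q)m^\varepsilon)$.

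## 1. INTRODUCTION

Consider a directed network $G=(N,A)$ with $n$ nodes, $m$ arcs, a source $s$ and a sink $t$. Arc $e$ has capacity $u_e$, and sending $x_e$ units along it costs $C_e(x_e)$. Given a budget $D$, the constrained maximum flow problem is

$$\text{Maximize } v\ge 0 \tag{1a}$$

subject to

$$\sum_{e\text{ leaving }i}x_e-\sum_{e\text{ entering }i}x_e=\begin{cases}v&i=s,\\-v&i=t,\\0&\text{otherwise,}\end{cases}\tag{1b}$$

$$0\le x_e\le u_e\quad(e\in A),\qquad \sum_{e\in A}C_e(x_e)\le D.\tag{1c}$$

We may suppose that there are no loops or isolated nodes. We make three assumptions.

**Assumption 1 (Integer capacities).** Every $u_e$ is an integer in $[1,U]$, where $U\ge2$.

**Assumption 2 (Convex costs).** Every $C_e$ is real-valued, convex, and linear between consecutive integers. An oracle evaluates it at integers.

**Assumption 3 (Arithmetic model).** An evaluation, a comparison, or one of the four arithmetic operations takes unit time.

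The costs need not be monotone, nonnegative or rational. Linear costs are a special case, as is the capacity expansion problem of Fulkerson [1959].

Ahuja and Orlin [1993] solve this problem in $O(m\log U\cdot S(n,m))$ time, where $S(n,m)=\Omega(m)$ is the time for a shortest path computation. For linear costs, Holzhauser, Krumke and Thielen [2016] give a strongly polynomial algorithm based on parametric search. For integer linear costs, much faster algorithms now follow by binary search from the minimum cost flow algorithms of Chen et al. [2022], van den Brand et al. [2023, 2024] and Wice [2026]. The last of these gives expected time $m\log^{O(1)}M$, where $M$ bounds $m$ and all the data. Chen et al. also solve convex cost flow problems to high accuracy when suitable barrier functions are supplied.

The running times of these fast algorithms grow with the precision of the costs. For shortest paths with real lengths, Hair et al. [2026] remove this dependence in randomized almost-linear time. For problem (1) under our assumptions, the best published cost-independent bound we know is still that of Ahuja and Orlin, which is at least quadratic in $m$.

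We prove the following under Assumptions 1–3, for every fixed $\varepsilon>0$.

- Problem (1), with integer or real flows, can be solved exactly and deterministically in $O(m^{1+\varepsilon}\log U)$ time (Theorem 3).
- If $U=m^{O(1)}$, we can decide exactly, after each of $Q$ online capacity decreases, cost increases or budget cuts, whether a prescribed integer flow value can still be reached. The total time is $O((m+Q)m^\varepsilon)$ (Theorem 4). Van den Brand et al. [2024] prove such a result for polynomially bounded integer linear costs.
- Every deterministic algorithm that outputs an optimal flow needs $\Omega(m\log U)$ evaluations (Theorem 5).

Our bounds count arithmetic operations, not bit operations. For linear costs with small integer data, Wice's algorithm remains faster.

The algorithm keeps a probability density for the flow on each arc. A single potential function bounds the number of steps, however many orders of magnitude the costs span. To take a step quickly, we maintain node potentials that nearly minimize a weighted sum of absolute reduced costs in a changing graph with real costs.

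Several ingredients are borrowed. The scaling in Section 2 follows Minoux [1986], Hochbaum and Shanthikumar [1990], and Ahuja and Orlin. Steps along cuts, and the recursive use of a refining expander hierarchy, come from van den Brand et al. [2024], who build on Goranci et al. [2021] and Hua et al. [2023]. Our hierarchy avoids contraction, as in Li, Rao and Wang [2025]. The densities are of the kind that underlies the entropic barrier of Bubeck and Eldan [2015].

## 2. RELATIONSHIP TO THE CONVEX COST CIRCULATION PROBLEM

Fix $\varepsilon\in(0,1/2)$. *Polynomial* means $m^{O(1)}$. Hidden constants and $o(1)$ terms may depend on $\varepsilon$, and we take $m$ to be sufficiently large. For potentials $p$ and an arc $e=(i,j)$, put $\nabla p(e)=p(i)-p(j)$. Let $\partial S$ be the set of arcs with exactly one end in $S$.

Add a return arc $e_0=(t,s)$ of cost zero and capacity $\sum_e u_e$, and count it among the $m$ arcs. Flows then become circulations, with *value* $x_{e_0}$. We use two standard facts (Ahuja, Magnanti and Orlin [1993]). Some cheapest circulation is integer. A circulation $x$ is cheapest if and only if, for some $\pi$, every $x_e$ minimizes $C_e(\xi)-\nabla\pi(e)\xi$.

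In a *small problem*, each arc has an interval $I_e$ whose ends are integers of polynomial magnitude, and a cost satisfying Assumption 2. The task is to find a cheapest integer circulation with $x_e\in I_e$, or to report that there is none. We now reduce (1) to small problems.

Fix a feasible integer circulation $x^0$. For a power of two $\Delta$, a *$\Delta$-flow* is a circulation in $x^0+\Delta\mathbb Z^A$ that respects the capacities.

**Lemma 1.** *(a) If $x$ is a cheapest $2\Delta$-flow, then some cheapest $\Delta$-flow is within $3m\Delta$ of $x$ on every arc.*

*(b) Let $x$ be cheapest among the $2\Delta$-flows of value $v$, and let $0\le j\le m$. If $\Delta$-flows of value $v+j\Delta$ exist, then a cheapest one is within $3m\Delta$ of $x$ on every arc.*

**Proof.** Apply the optimality conditions to the costs interpolated on the $2\Delta$-grid. They give $\pi$ such that $x_e$ minimizes $C_e(\xi)-\nabla\pi(e)\xi$ on that grid, where in (b) we exclude $e_0$. By convexity, some minimizer $x'_e$ on the $\Delta$-grid is within $\Delta$ of $x_e$. In (b), set $x'_{e_0}=v+j\Delta$ and keep it fixed.

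The pseudoflow $x'$ satisfies the optimality conditions and has total excess at most $2m\Delta$. At most $2m$ shortest path augmentations of $\Delta$ units turn it into a cheapest circulation. ♦

The next lemma extends Lemma 3 of Ahuja and Orlin to costs that need not be monotone.

**Lemma 2.** *Let $x^0$ be a cheapest circulation, of cost at most $D$. Let $v(\Delta)$ be the largest value of a $\Delta$-flow of cost at most $D$. Then $v(2\Delta)\le v(\Delta)\le v(2\Delta)+m\Delta$.*

**Proof.** The first inequality is clear. Let $x$ attain $v(\Delta)$. Decompose $x-x^0$ conformally into at most $m$ cycles, each carrying a multiple of $\Delta$. Reduce each odd multiple by $\Delta$. We obtain a $2\Delta$-flow $x'$ of value at least $v(\Delta)-m\Delta$, with each $x'_e$ between $x^0_e$ and $x_e$.

Let $\pi$ certify the optimality of $x^0$. By convexity, $C_e(\xi)-\nabla\pi(e)\xi$ is no larger at $x'_e$ than at $x_e$. Summing over the arcs shows that $x'$ costs no more than $x$. ♦

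The reduction makes two passes. Each starts with a power of two $\Delta\in(mU,2mU]$, for which $x^0$ is the only $\Delta$-flow, and halves $\Delta$ down to 1. Lemma 1 confines each search to a window around the current flow. After translation and division by $\Delta$, the search is a small problem.

The first pass takes $x^0=0$ and finds a cheapest circulation by Lemma 1(a). If its cost exceeds $D$, then (1) is infeasible. Otherwise it becomes $x^0$ for the second pass.

The second pass maintains a cheapest $\Delta$-flow of value $v(\Delta)$. The least cost at value $v(2\Delta)+j\Delta$ is convex in $j$ and is at most $D$ for $j=0$. By Lemmas 1(b) and 2, binary search over $0\le j\le m$ finds the next flow.

This gives an optimal integer flow $x$, of value $v$. If a flow of value $v+1$ exists, then a cheapest one differs from $x$ along one shortest augmenting path, and one more small problem finds it. The least cost is linear in the value on $[v,v+1]$, so interpolating to cost $D$ gives an optimal real flow. If no such flow exists, $x$ is already optimal. We have shown the following.

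**Theorem 1.** *Problem (1), with integer or real flows, reduces to $O(\log m\cdot\log(mU))$ small problems, with $O(m\log m)$ additional time for each.* ♦

## 3. POTENTIALS THAT FIT MOST ARCS

We use five known results. In them, graphs have $O(k)$ arcs, where $m^\varepsilon\le k\le m$, and $\alpha=m^{o(1)}$. All the algorithms are deterministic. Directions are ignored in (F2)–(F5).

**(F1)** For polynomial integer data, a minimum cost flow and optimal potentials can be found in time $km^{o(1)}$ (Chen et al. [2022], van den Brand et al. [2023]). In the same total time, one can report after every arc deletion whether the minimum cost is still at most a given threshold (van den Brand et al. [2024, Theorem 1.6]).

**(F2)** For a graph with polynomial integer weights under deletions, one can maintain in total time $km^{o(1)}$ a capacitated forest containing its nodes, with the following property. For any two disjoint node sets, the minimum cut between them in the forest is between 1 and $\alpha$ times that in the graph (van den Brand et al. [2024, Theorem 1.5 and Section 4]). We omit edges of capacity zero, so each component has its own tree.

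**(F3)** Consider a graph with weights $w_e$, where $w_e$ and $1/w_e$ are polynomial, and a polynomially bounded node vector $g$ of sum zero. Let $1/\eta=m^{o(1)}$. There is a *cut structure* that holds potentials $p$ and supports insertions, deletions, transfers of $g$ between two nodes, and queries of $p$. It supplies numbers $\bar g,\bar w$ such that an implicit set $S$ satisfies

$$g(S)=\bar g,\qquad w(\partial S)\le\bar w,\qquad \frac{\bar g}{\bar w}\le\frac1\alpha\min_{S'}\frac{g(S')}{w(\partial S')}.$$

A *toggle* raises $p$ on $S$ by a chosen amount at most $1/\bar w$. It reports a set of arcs that includes every arc for which $w_e\nabla p(e)$ has changed by at least $\eta$ since its insertion or last report. Operations take amortized time $m^{o(1)}$, and $T$ toggles report $Tm^{o(1)}$ arcs (van den Brand et al. [2024, Section 5]; restated by Li [2026]).

**(F4)** After $km^{o(1)}$ preprocessing, one can change an arc length, kept between 1 and a polynomial, in time $m^{o(1)}$. One can also list an $\alpha$-approximate shortest path between two given nodes in time $m^{o(1)}$ per arc (Kyng, Meierhans and Probst Gutenberg [2024, Theorems 1.2 and 4.1]).

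**(F5)** If every cut separates at most $c$ times as many demand pairs as it has arcs, then the pairs can be routed fractionally with congestion $O(c\log m)$ (Linial, London and Rabinovich [1995]).

**Lemma 3.** *Let $H$ have at most $k$ arcs with polynomial positive integer weights, and let it undergo deletions. In total time $km^{o(1)}$ we can maintain partitions $\mathcal P_0,\dots,\mathcal P_h$ of its nodes into clusters, and node measures $\mu_1\ge\dots\ge\mu_h$, with the following properties. Here $h=O(\log m)$ and $1/\phi=m^{o(1)}$.*

*(a) $\mathcal P_0$ consists of singletons and $\mathcal P_h$ of the components. Each partition refines the next. Clusters change only by splitting.*

*(b) $\mu_j(i)$ is at least the weight of the arcs at $i$ that join different clusters of $\mathcal P_{j-1}$.*

*(c) If $j\ge1$ and $S\subseteq X\in\mathcal P_j$, then $w(S,X\setminus S)\ge\phi\min\{\mu_j(S),\mu_j(X\setminus S)\}$.*

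**Proof.** We keep subgraphs $H_0\subseteq\dots\subseteq H_h$ of $H$, obtained by *discarding* arcs. Initially all arcs are discarded from $H_0$, and none from the others. Let $\mathcal P_j$ consist of the components of $H_j$. Let $\mu_j(i)$ be the weight of all arcs at $i$ ever discarded from $H_{j-1}$.

Maintain (F2) for each $H_j$, $j\ge1$. Suppose a tree edge divides $X\in\mathcal P_j$ into $S$ and $X\setminus S$, and has capacity below $\alpha\phi\min\{\mu_j(S),\mu_j(X\setminus S)\}$. Then discard all arcs between these sets from $H_1,\dots,H_j$. Repeat until no such edge remains.

Property (b) and the ordering of the measures are immediate. For (c), root the tree of $X$ at a $\mu_j$-centroid and take a minimum tree cut between $S$ and $X\setminus S$. One of these sets is covered by the subtrees below the cut edges. Each such subtree has measure at most $1/(\alpha\phi)$ times the capacity of its edge. These capacities sum to at most $\alpha w(S,X\setminus S)$, which gives (c).

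For (a) we must show that nothing is discarded from $H_h$. Let $W_j$ be the total of $\mu_j$, and consider $\sum_{X\in\mathcal P_j}\mu_j(X)\log_2\mu_j(X)\ge0$. One more unit of measure raises this sum by $O(\log m)$. A split lowers it by at least the smaller of the two measures. Hence the cuts found at level $j$ have total weight $O(\alpha\phi W_j\log m)$.

Arcs are discarded from $H_j$ only by cuts at levels $j$ and above, so $W_{j+1}=O(\alpha\phi hW_j\log m)$. Choose $h=2+\lceil\log_2W_1\rceil$, and choose $\phi$ so that $W_{j+1}\le W_j/2$. Then the integer $W_h$ is always zero, and no cut is found at level $h$.

With top trees (Alstrup et al. [2005]) we maintain each centroid, and the minimum over tree edges of the capacity minus $\alpha\phi$ times the measure below. This takes polylogarithmic time per change. To carry out a cut, we scan the side with fewer original arc ends. A node is on that side $O(\log m)$ times per level. Components are maintained as in Holm, de Lichtenberg and Thorup [2001]. ♦

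Write $Y^+$ for the cluster one level above $Y$ that contains it.

**Lemma 4.** *Any potentials $p$ extend to numbers $p_Y$ on all clusters, with $p_{\{i\}}=p(i)$ at level 0, such that*

$$\sum_Y w(\partial Y)\,|p_Y-p_{Y^+}|\le\frac{2h}{\phi}\sum_e w_e|\nabla p(e)|.$$

**Proof.** For $X\in\mathcal P_j$ with $j\ge1$, let $p_X$ be a $\mu_j$-median of $p$ on $X$. Integrating (c) over the level sets of $p$ gives

$$\sum_{i\in X}\mu_j(i)|p(i)-p_X|\le\phi^{-1}\sum_{e\text{ inside }X}w_e|\nabla p(e)|.$$

By (b), the term of $Y\in\mathcal P_{j-1}$ is at most $\sum_{i\in Y}\mu_j(i)\big(|p(i)-p_Y|+|p(i)-p_{Y^+}|\big)$. Sum over $Y$, using $\mu_j\le\mu_{j-1}$ for $j\ge2$. ♦

Now let the arcs have real costs $c_e$. Call $e$ *$(z,\theta)$-violated* if $|c_e-\nabla z(e)|>\theta$. The next lemma will tell us at what precision real costs may be rounded.

**Lemma 5.** *There is an integer $\gamma_0=m^{o(1)}$ with the following property. For a graph with at most $k$ arcs, we can compute potentials $\bar z$ in time $km^{o(1)}$ such that, for all $z^*$, $\theta\ge0$ and $a$: if at most $a$ arcs are $(z^*,\theta)$-violated, then at most $\gamma_0a$ arcs are $(\bar z,m^2\theta)$-violated.*

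**Proof.** The quantities $z^*,\theta,a$ appear only in the analysis. Build the hierarchy of Lemma 3 with unit weights. For $j\ge1$, the *ports* of $X\in\mathcal P_j$ are the ends in $X$ of arcs joining different clusters of $\mathcal P_{j-1}$. At level 0, all arc ends are ports.

*Step 1: linking the ports.* Put $R=\lceil2^{\sqrt{\log m}}\rceil$. For each cluster above level 0 that has ports, take the least $d$ for which $R^d$ is at least their number. Distribute the strings of $\{1,\dots,R\}^d$ among the ports, between 1 and $R$ to each. *Link* two strings if they differ in exactly one position.

A port has at most $dR^2$ links. By Lemma 3 and (F5), the links of one level can be routed fractionally within their clusters with congestion $\kappa=m^{o(1)}$. We take $\alpha$ and $\kappa$ to be integers.

Route the links one at a time along simple paths found by (F4). An arc that has been used $l$ times has length $2^{\lfloor l/(2\alpha\kappa)\rfloor}$, in the manner of Aspnes et al. [1997]. Let $\Lambda$ be the current total length. The chosen paths, measured when chosen, have total length at most $\alpha\kappa\Lambda$. Each doubling follows $2\alpha\kappa$ uses at the old length, so $\Lambda-k\le\Lambda/2$. Thus $\Lambda\le2k$, every arc is used $m^{o(1)}$ times, and the time is $km^{o(1)}$.

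Give each link the signed cost of its path. Call it *dirty* if the path has a $(z^*,\theta)$-violated arc. There are $am^{o(1)}$ dirty links. Any other link has cost within $m\theta$ of the difference of $z^*$ at its ends.

*Step 2: fitting one cluster.* A *block* of order $l$ consists of the $R^l$ strings with given last $d-l$ symbols. Put $\theta_l=200^lm\theta$. We construct a function $z$ on each block with the following property. If the block contains $\delta$ dirty links, then for some *offset* $o$ we have $|z-z^*-o|\le\theta_l$ on all but at most $200^l\delta$ *exceptional* strings. For $l=0$, take $z=0$.

A block of order $l\ge1$ has $R$ sub-blocks of size $b=R^{l-1}$, with offsets $o_1,\dots,o_R$. The links between sub-blocks $p<q$ form a perfect matching. Let $\tau_{pq}$ be a median, over these links directed from $p$ to $q$, of $\nabla z$ minus the cost. Put $\tau_{qp}=-\tau_{pq}$ and $\tau_{pp}=0$.

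Set aside, $\lfloor R/4\rfloor$ times, a triple of remaining sub-blocks that maximizes $|\tau_{pq}+\tau_{qr}+\tau_{rp}|$. Choose a remaining sub-block $r$. On every sub-block $p$, subtract from $z$ a median of $\tau_{pq}+\tau_{qr}$ over the remaining $q$.

Call a sub-block *spoiled* if it has at least $b/6$ exceptional strings, or at least $b/6$ dirty links to other sub-blocks. Spoiled sub-blocks hold at most $12\cdot200^{l-1}\delta$ strings. If at least $R/10$ are spoiled, we may declare the whole block exceptional. Suppose that fewer are spoiled.

For unspoiled $p$ and $q$, fewer than half of their links are dirty or have an exceptional end. Hence $|\tau_{pq}-(o_p-o_q)|\le3\theta_{l-1}$. A triple whose sum exceeds $9\theta_{l-1}$ in absolute value therefore contains a spoiled sub-block. No such triple remains, since otherwise every triple set aside would contain a spoiled sub-block.

At least $R/4$ sub-blocks remain, so a majority of them are unspoiled. Fix one of these, $q_0$. For unspoiled $p$ and unspoiled remaining $q$, the number $\tau_{pq}+\tau_{qr}$ is within $15\theta_{l-1}$ of $o_p-o_{q_0}+\tau_{q_0r}$. The same holds for the median. Thus the offset $o_{q_0}-\tau_{q_0r}$ has error at most $16\theta_{l-1}$ outside at most $13\cdot200^{l-1}\delta$ strings. This completes the induction.

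The work is $R^{O(1)}$ per string and order, and $200^d=m^{o(1)}$. Let each port take the value of one of its strings. Each cluster $X$ now has a function $z_X$ on its ports and an offset $o_X$. We have $|z_X-z^*-o_X|\le\theta'=m^{1+o(1)}\theta$, apart from $am^{o(1)}$ exceptional ports in all. At level 0, take $z_X=0$ with the exact offset.

*Step 3: joining the clusters.* Proceed from the top down. If $\partial Y\neq\emptyset$, its ends in $Y$ are ports of both $Y$ and $Y^+$. Shift $z_Y$, and $o_Y$ with it, so that $z_Y-z_{Y^+}$ has median zero on these ports. Let $\bar z(i)$ be the final value at the singleton $\{i\}$.

We have $|o_Y-o_{Y^+}|\le2\theta'$ unless at least half of these ports are exceptional in $Y$ or $Y^+$. The sets $\partial Y$ for which that happens contain $am^{o(1)}$ arcs in all. For any other arc $e$, climbing from its ends to their lowest common cluster gives $|\nabla\bar z(e)-\nabla z^*(e)|\le4h\theta'$. Finally, $\theta+4h\theta'\le m^2\theta$. ♦

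## 4. MAINTAINING SMALL REDUCED COSTS

Consider an initially empty graph whose arcs are inserted and deleted. Each arc has a polynomial positive integer weight $w_e$ and a real cost $c_e$. By linear programming duality,

$$\mathrm{opt}:=\min_p\sum_e w_e|c_e-\nabla p(e)|=-\min\Big\{\sum_e c_e\chi_e:\ \chi\text{ a circulation},\ |\chi_e|\le w_e\Big\}.\tag{2}$$

A *cost structure of quality $\gamma$* holds potentials $z$ implicitly and a number $\Phi$ explicitly. Besides insertion and deletion, it has an operation *advance*$(\ell)$, allowed when $\ell\ge0$ and $\ell\Phi\le1$. This adds $\ell w_e(\nabla z(e)-c_e)$ to the *drift* of every arc. Any operation may report arcs. We require three properties.

**(P1)** $\sum_e w_e|c_e-\nabla z(e)|\le\Phi\le\gamma\cdot\mathrm{opt}$.

**(P2)** After each operation, the drift of every arc is within $\gamma$ of its value at the arc's last report or insertion. The total number of reports is at most the number of advances.

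**(P3)** In time $m^{o(1)}$ one can read a drift, change an entry of a stored node vector $g$, or read $g\cdot z$.

We construct the structure by recursion on a bound $k$ on the number of arcs. Unused nodes have potential zero.

To *inspect* an arc is to compute its drift, and to report the arc if the drift has changed by at least 1 since its last report or insertion. All reports arise in this way. An advance changes the drifts by at most 1 in total, so the second part of (P2) holds.

If $k\le m^{2\varepsilon}$, we solve (2) after every operation in $O(k^3)$ time (Orlin [1993]), store everything explicitly, and inspect all arcs. For larger $k$, we use a *child* structure of size $k/m^{\varepsilon/2}$, whose quantities carry primes. We rebuild after each *epoch* of $a=\lceil k/m^\varepsilon\rceil$ operations, emptying the child and resetting its vector $g'$.

**Rounding.** At the start of an epoch, compute $\bar z$ by Lemma 5. The $\gamma_0a$ arcs with the largest $|c_e-\nabla\bar z(e)|$ are *special*, as are all arcs inserted during the epoch. The others are *ordinary*. Let $\bar\theta$ be the largest $|c_e-\nabla\bar z(e)|$ among the ordinary arcs, or zero if there are none.

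At any moment of the epoch, let $z^*$ attain (2). Weights are at least 1, so an initial arc can be $(z^*,\mathrm{opt})$-violated only if it has been deleted. There are at most $a$ such arcs. Lemma 5 therefore gives

$$\bar\theta\le m^2\,\mathrm{opt}\quad\text{throughout the epoch.}\tag{3}$$

Let the polynomial $W$ bound the total weight. Round $c_e-\nabla\bar z(e)$ on the ordinary arcs to multiples of $\bar\theta/(m^2W)$. The multipliers are polynomial integers, found by binary search; take them to be zero if $\bar\theta=0$. By (3), rounding changes the objective of (2) by at most opt, at any potentials.

Let $V$ be the optimum of the rounded problem on the surviving ordinary arcs, in these units. It is a polynomial nonnegative integer and never increases. Divide the epoch into *stages*, ending a stage as soon as $V$ falls below half its value at the start of the stage. By (2), the threshold algorithm of (F1) detects this moment. There are $O(\log m)$ stages.

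At the start of a stage, solve the rounded problem by (F1). Rescale its potentials and add $\bar z$ to obtain $z^0$. Let $\Phi^0$ be the sum of $w_e|c_e-\nabla z^0(e)|$ over the ordinary arcs at that time. At any moment the rounded optimum, in the original units, is at most $2\,\mathrm{opt}$. Hence

$$\Phi^0\le5\,\mathrm{opt}\quad\text{throughout the stage.}\tag{4}$$

**The child graph.** Maintain Lemma 3 on the ordinary arcs during the epoch. When a cluster splits, its largest part keeps its identity. Each node thus belongs to at most $\nu=O(\log^2m)$ clusters during the epoch.

A *terminal* is an end of an arc that has been special in this epoch. A terminal outside the hierarchy joins it as an isolated node, with $z^0=0$. A cluster is *active* if it contains a terminal.

Each cluster $Y$ stores a *snapshot* $\hat Y$ and a weight $w_Y$. These are set to $Y$ and $w(\partial Y)$ when $Y$ is created or *renewed*, where boundaries count ordinary arcs only. There are two renewal rules.

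1. When a node becomes a terminal, or a terminal changes cluster, renew every cluster to which it belongs or has belonged.
2. Renew an active cluster when $w(\partial Y)<w_Y/2$.

Rule 2 applies to a cluster $O(\log m)$ times between applications of rule 1. So there are $O(\nu^2\log m)$ renewals per terminal. A terminal lies in $\hat Y$ exactly when it lies in $Y$. Since ordinary arcs are only deleted, every active cluster satisfies

$$w(\partial\hat Y)\le w_Y\le2w(\partial Y).\tag{5}$$

The nodes of the child graph are the active clusters. It contains each special arc, between the corresponding singletons, with weight $w_e$ and cost $c_e-\nabla z^0(e)$. For each active $Y$ with $w_Y>0$, it contains a *tree arc* $(Y,Y^+)$ of weight $w_Y$ and cost zero. Tree arcs are deleted and reinserted as needed at renewals, and special arcs at the start of each stage. The child has at most $am^{o(1)}\le k/m^{\varepsilon/2}$ arcs, and receives $am^{o(1)}$ operations per epoch.

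For active $Y$ put $\zeta_Y=z'(Y)-z'(Y^+)$, omitting the second term at the top level. Define

$$z(i)=z^0(i)+\sum_{Y\text{ active},\ i\in\hat Y}\zeta_Y,\qquad\Phi=\Phi^0+\Phi'.\tag{6}$$

Every advance is passed to the child. This is allowed because $\Phi'\le\Phi$.

**Quality.** At a terminal, the sum in (6) telescopes to $z'(\{i\})$. A special arc therefore has the same reduced cost here and in the child. By (5), the ordinary arcs contribute at most $\Phi^0+\sum_Yw_Y|\zeta_Y|$. This proves the first inequality of (P1).

For the second, let $z^*$ attain (2) and put $p=z^*-z^0$. By (4), the sum of $w_e|\nabla p(e)|$ over the ordinary arcs is at most $6\,\mathrm{opt}$. Extend $p$ by Lemma 4 and use it as potentials in the child. By (5), $\mathrm{opt}'\le(1+24h/\phi)\,\mathrm{opt}$. Hence $\Phi\le\gamma'm^{o(1)}\mathrm{opt}$.

**Drifts.** Each cluster has a clock. The clock *ticks*, gaining $1/w_Y$, whenever the tree arc of $Y$ is reported by the child or deleted. We inspect:

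- all arcs, at the end of each stage;
- a special arc, when the child reports it;
- an ordinary arc, when it enters or leaves some $\partial\hat Y$;
- an ordinary arc, when $w_e|c_e-\nabla z^0(e)|$ times the total advance since its last inspection reaches 1;
- an arc of $\partial\hat Y$, when the clock of $Y$ has gained $1/w_e$ since its last inspection.

The last two rules are implemented with heaps. The fourth rule applies at most once per advance on average, because $\Phi^0\le\Phi$. The fifth applies at most once per tick on average, by (5).

Within a period between ticks, $\zeta_Y$ contributes at most $2(\gamma'+1)w_e/w_Y$ to the drift of an arc $e\in\partial\hat Y$. By the fifth rule and $w_e\le w_Y$, its contribution since the last inspection of $e$ is at most $4(\gamma'+1)$. An arc crosses at most $2\nu$ snapshots. The drift of a special arc changes exactly as it does in the child. So (P2) holds with a bound of $O(\nu\gamma')$.

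The accumulated value of $\ell\zeta_Y$ is read from the drift of the tree arc, and is saved when that arc is deleted. A drift can therefore be computed from the values stored at the last inspection, with $O(\nu)$ reads in the child.

By (6), $g\cdot z=g\cdot z^0+\sum_Y g(\hat Y)\zeta_Y$. The last sum has the form $g'\cdot z'$. A change to one entry of $g$ changes $O(\nu)$ entries of $g'$, and a renewal changes $O(1)$ entries. This gives (P3).

**Time.** A node enters and leaves each snapshot at most once. Snapshots and their boundary lists therefore undergo $O(k\nu)$ changes per epoch. Outside the child, an epoch takes $km^{o(1)}$ time, which is $m^{\varepsilon+o(1)}$ per operation. The recursion has depth at most $2/\varepsilon$. Hence the weights stay polynomial, and the products of the $m^{o(1)}$ factors remain $m^{o(1)}$. This proves the following.

**Theorem 2.** *For graphs with at most $m$ arcs, polynomial positive integer weights and real costs, there is a deterministic cost structure of quality $\gamma=m^{o(1)}$ that performs $Q$ operations in time $(Q+m)m^{6\varepsilon+o(1)}$.* ♦

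## 5. THE DENSITY ALGORITHM

We now solve small problems. The algorithm has two modes. In *decision mode*, $D$ is given. In *optimization mode*, we first check feasibility by (F1), and $D$ denotes the minimum cost, which the algorithm does not use. In both modes, a *solution* is an integer circulation within the intervals whose cost is at most $D$.

We keep potentials $\pi$ and a multiplier $\lambda\ge0$, both initially zero. An arc is either *free* or *fixed* at an integer $y_e$. An arc whose interval is a point is fixed. Put

$$L_e(\xi)=\nabla\pi(e)\xi-\lambda C_e(\xi),$$

with $L_e=-\infty$ outside $I_e$. For a free arc, let $Z_e=\int\exp L_e$, and let $f_e=\exp(L_e)/Z_e$ be its density. For a fixed arc, let $Z_e=\exp L_e(y_e)$. The analysis uses

$$\Psi=\lambda D+\sum_e\ln Z_e.$$

A solution $x$ has $\sum_eL_e(x_e)\ge-\lambda D$. If it agrees with the fixed arcs, then

$$\sum_{e\text{ free}}-\ln f_e(x_e)\le\Psi.\tag{7}$$

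To *refresh* a free arc, find an integer maximizer $\xi_0$ of $L_e$. Let $\omega$ be the least power of two for which both values $L_e(\xi_0\pm\omega)$ are at most $L_e(\xi_0)-1$. If $\omega\le m^{-2}$, fix the arc at $\xi_0$. Otherwise record the following, where $\rho=m^{-o(1)}$ is chosen below:

- the weight $w_e=\omega/512$;
- a multiple $y_e$ of $m^{-3}$ within $\rho w_e$ of the mean of $f_e$;
- a slope $c_e$ of $C_e$ at $y_e$;
- the number $J_e=\max B_e(y_e\pm w_e)$, where $B_e(\xi)=C_e(\xi)-C_e(y_e)-c_e(\xi-y_e)\ge0$.

On an interval of length $\omega/2$ we have $L_e\ge L_e(\xi_0)-1$. By concavity, $L_e(\xi)\le L_e(\xi_0)+1-|\xi-\xi_0|/\omega$ everywhere. So at a refresh,

$$f_e(\xi)\le(15/\omega)\exp(-|\xi-\xi_0|/\omega).\tag{8}$$

Let $\ell_e$ and $\sigma_e$ be the increases of $\lambda$ and of $\nabla\pi(e)-\lambda c_e$ since the last refresh of $e$.

**Lemma 6.** *There is an absolute constant $\beta\in(0,1)$ such that the following holds for $\rho\le\beta$. A refresh takes time $m^{o(1)}$. If it leaves $e$ free, then $[y_e-2w_e,y_e+2w_e]\subseteq I_e$. As long as $w_e|\sigma_e|\le\rho$ and $\ell_eJ_e\le2$, we have $f_e\le1/(\beta w_e)$, and the increase of $\ln Z_e$ since the refresh is at most*

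$$(\sigma_e+\ell_ec_e)y_e-\ell_eC_e(y_e)+(\rho/\beta)w_e|\sigma_e|-\beta\ell_eJ_e.\tag{9}$$

**Proof.** Drop the subscript, and let $X$ have the density $f$ at the refresh. Binary searches find $\xi_0$, and either find $\omega$ or show that $\omega\le m^{-2}$. The function $\exp(L-L(\xi_0))$ is unimodal with values in $[0,1]$. By (8), Riemann sums with $\rho^{-O(1)}$ points, on a window of length $O(\omega\log(1/\rho))$, give the mean accurately enough. Taylor polynomials suffice for the exponentials, with negligible terms replaced by zero.

A log-concave density has mass at least $\exp(-1)$ on each side of its mean (Lovász and Vempala [2007]). If $|\xi-y|\le2w$, then $\xi$ is within $3w$ of the mean, so by (8) each side of $\xi$ has mass at least $1/4$. On the side away from $\xi_0$ we have $f\le f(\xi)$, and all but $1/8$ of the mass lies within $O(\omega)$ of $\xi_0$. Hence $f=\Omega(1/w)$ on $[y-2w,y+2w]$.

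The increase of $\ln Z$ equals $(\sigma+\ell c)y-\ell C(y)+\ln K$, where

$$K=\mathbb E\exp\big(\sigma(X-y)-\ell B(X)\big).$$

By (8), $|y-\xi_0|=O(w)$. For small $\rho$, it also gives

$$\mathbb E\exp(\sigma(X-y))\le1+\rho w|\sigma|+O(w^2\sigma^2)=1+O(\rho w|\sigma|).$$

By convexity, $B\ge J$ on $[y+w,y+2w]$ or on $[y-2w,y-w]$. That interval has probability $\Omega(1)$, and on it $1-\exp(-\ell B)\ge\ell J/3$. Thus $K\le1+O(\rho w|\sigma|)-\Omega(\ell J)$, which proves (9).

On $[y-w,y+w]$ we have $\ell B\le2$, so $K=\Omega(1)$. The current density is at most $f(\xi)\exp(\sigma(\xi-y))/K$, which is $O(1/w)$ by (8). ♦

Set

$$q=\frac{\beta}{16\alpha\gamma},\qquad\rho=\frac{\beta q}{2},\qquad\eta=\frac{\rho}{\gamma+3}.$$

Let $g(i)$ be the outflow minus the inflow of $y$ at node $i$, over all arcs. Let $J$ be the sum of $J_e$ over the free arcs. We keep the free arcs and $g$ in two structures.

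The first is the cut structure (F3), with threshold $\eta$. To keep its graph connected, we add a path through all nodes, with weight $m^{-5}$ on each edge. The second is the cost structure of Theorem 2, with weights $w_e$ and costs $c_e$. We scale its weights to integers and rescale its unit of advance. It then allows advances with $\ell\Phi\le\eta$, and its drift bound is $\gamma\eta$.

The potentials $\pi$ are the sum of all toggles and advances, and the two structures supply $\nabla\pi(e)$ for any free arc. A refresh deletes the arc from both structures, updates $g$, and reinserts the arc if it is still free. Figure 1 gives the algorithm.

```
algorithm density;
begin
  π := 0; λ := 0; refresh every free arc;
  loop
    if g_bar < -q * w_bar then                    {cut step}
      raise π by η / w_bar on the set S of (F3)
    else begin
      E := Σ C_e(y_e) - g·z + βJ/2 - βΦ/(8γ);
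      if in decision mode and E ≤ D then return yes;
      if Φ + J = 0 then stop;
      ℓ := η/(Φ + J); λ := λ + ℓ; π := π + ℓz     {cost step}
    end;
    refresh every reported arc and every free arc with ℓ_e J_e ≥ 1
  end loop
end;
```

**Figure 1.** The density algorithm for a small problem.

Between refreshes, toggles contribute at most $2\eta$ to $w_e|\sigma_e|$, and advances at most $(\gamma+1)\eta$. Also $\ell_eJ_e\le1+\eta$. So Lemma 6 always applies.

A step raises $\sum_e\ell_eJ_e$ by at most $\eta$, and a heap finds the arcs with $\ell_eJ_e\ge1$. Together with (F3) and (P2), this shows that $T$ steps cause $Tm^{o(1)}$ refreshes. They take time $(T+m)m^{6\varepsilon+o(1)}$ in all.

**Lemma 7.** *Whenever $E$ is computed, some circulation within the intervals agrees with the fixed arcs and has cost at most $E$.*

**Proof.** No cut step is available, so every set $S$ satisfies $|g(S)|\le\alpha q\,(w(\partial S)+m^{-3})$. Here $w$ counts free arcs only. Free weights exceed $m^{-3}$, and $g(S)$ is a multiple of $m^{-3}$. It follows that

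$$|g(S)|\le2\alpha q\,w(\partial S)=\frac{\beta}{8\gamma}w(\partial S),$$

even when $w(\partial S)=0$. By the max-flow min-cut theorem, there is a circulation $x$ that equals $y$ on fixed arcs and has $|x_e-y_e|\le\beta w_e/(8\gamma)$ on free arcs. Since $\sum_e\nabla z(e)(x_e-y_e)=-g\cdot z$, property (P1) gives

$$\sum_{e\text{ free}}c_e(x_e-y_e)\le-g\cdot z+\beta\Phi/(8\gamma).$$

By (2) and (P1), some circulation $\chi$ on the free arcs has $|\chi_e|\le w_e$ and $\sum c_e\chi_e\le-\Phi/\gamma$. Put $x'=x+\beta\chi/4$. Then $|x'_e-y_e|\le\beta w_e/2$, so $x'_e\in I_e$ and, by convexity, $B_e(x'_e)\le\beta J_e/2$. Adding these estimates shows that $x'$ costs at most $E$. ♦

**Lemma 8.** *If a solution exists, then every solution agrees with all fixed arcs, and the algorithm takes $O(m\log m/(q\eta))=m^{1+o(1)}$ steps.*

**Proof.** To a step that changes $(\pi,\lambda)$ by $(p,\ell)$, assign the charge

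$$\Gamma=g\cdot p+\ell\Big(D-\sum_eC_e(y_e)-\beta J\Big)+\frac q2\sum_{e\text{ free}}w_e|\nabla p(e)-\ell c_e|.$$

Sum (9) over all periods between refreshes, including the current ones. Bound each $|\sigma_e|$ by the sum of its absolute increments. The terms of fixed arcs change linearly. We find that the total increase of $\Psi$ due to steps is at most the total charge.

A cut step has $\Gamma\le-q\eta+q\eta/2=-q\eta/2$. At a cost step we have $D\le E$. This holds by the test in decision mode, and by Lemma 7 in optimization mode. Hence

$$\Gamma\le\ell\Big(-\frac{\beta J}2-\frac{\beta\Phi}{8\gamma}+\frac{q\Phi}2\Big)\le-\frac q2\,\ell(\Phi+J)=-\frac{q\eta}2.$$

Initially $\Psi=O(m\log m)$, and the initial refreshes fix no arc. Fixing an arc later raises $\Psi$ by $\ln f_e(\xi_0)$, which is at most $O(\log m)$ by Lemma 6. So after $T$ steps,

$$\Psi\le O(m\log m)-q\eta T/2.\tag{10}$$

Let $x$ be a solution that agrees with the arcs fixed so far. By Lemma 6, each term of (7) is at least $-O(\log m)$. With (10), this bounds $T$ and shows that each term is at most $O(m\log m)$.

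Suppose an arc is about to be fixed at $\xi_0\ne x_e$. Both numbers are integers, so by (8) its term is at least $1/\omega-\ln(15/\omega)\ge m^2/2$. This is a contradiction. ♦

In decision mode, a *yes* is correct by Lemma 7 and integrality. If the number of steps exceeds the bound of Lemma 8, we answer *no*.

Suppose the algorithm stops with $\Phi+J=0$. Then $c_e=\nabla z(e)$ on all free arcs. Every circulation $x$ that agrees with the fixed arcs therefore costs $E+\sum_{e\text{ free}}B_e(x_e)$.

In decision mode $E>D$, so by Lemma 8 the answer is *no*. In optimization mode, Lemmas 7 and 8 show that such a circulation exists with all $B_e(x_e)=0$, and that it is cheapest. The zero set of each $B_e$ is an interval with integer ends, found by binary search. One application of (F1) finds an integer circulation in these intervals.

A small problem thus takes $m^{1+6\varepsilon+o(1)}$ time. Applying Theorem 1, with $\varepsilon/7$ in place of $\varepsilon$, gives our main result.

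**Theorem 3.** *Under Assumptions 1–3, for every fixed $\varepsilon>0$, a deterministic algorithm finds an optimal integer flow and an optimal real flow for problem (1), or reports infeasibility, in $O(m^{1+\varepsilon}\log U)$ time.* ♦

## 6. NETWORKS THAT DETERIORATE

An *adverse change* either lowers $D$ or modifies one arc. In the second case it replaces $I_e$ by a subinterval with integer ends, and $C_e$ by a function that satisfies Assumption 2 and is no smaller on that subinterval. Any solution after the change was also a solution before it.

Suppose that $U$ is polynomial. Give the return arc the lower bound $v$, and run the algorithm in decision mode. After a *yes*, wait for the next change. If it affects a free arc, refresh that arc, fixing it if its interval is now a point. If it removes the value of a fixed arc from its interval, answer *no*. Otherwise resume the loop with the same $\pi$ and $\lambda$. A *no* is final.

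Lemma 7 is unaffected, so every *yes* is correct. Since $\lambda\ge0$, an adverse change never raises $\Psi$. If the change causes an arc to be fixed at $\xi_0$, its new term in $\Psi$ is

$$L_e^{\rm new}(\xi_0)\le L_e^{\rm old}(\xi_0)\le\ln Z_e^{\rm old}+O(\log m).$$

Thus (10) holds with $T$ counting all steps since the start. The argument for fixing an arc uses only (8) for that arc and Lemma 6 for the others. Lemma 8 therefore holds for the whole run, as long as a solution remains, and every *no* is correct.

Each change adds at most one refresh. We restart after every $m$ changes, to keep the number of operations on each structure polynomial. This gives the following.

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $U=m^{O(1)}$. Fix $\varepsilon>0$, and let an integer $v\ge0$ be given. A deterministic algorithm decides exactly, after each of $Q$ online adverse changes, whether some flow of value at least $v$ meets the budget. Its total time is $O((m+Q)m^\varepsilon)$.* ♦

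## 7. A LOWER BOUND

We close by showing that only the factor $m^\varepsilon$ in Theorem 3 can be improved by a deterministic algorithm. The argument is a standard adversary construction. Hochbaum [1994] proves related bounds for resource allocation.

Take $m=2r$ parallel arcs of capacity $U\ge8$ from $s$ to $t$, and let $D=rU-r$. Half of the arcs have cost $\xi$. The others have cost $\xi+p_e(\xi)-1$, where $p_e\ge0$ is convex, $p_e(0)=p_e(U)=1$, and $p_e$ has a single zero, at an integer $k_e$. The budget constraint reads $v\le rU-\sum_ep_e(x_e)$. The optimal value is therefore $rU$, and every optimal flow has $x_e=k_e$.

For each of the $r$ nonlinear arcs, the adversary keeps an open interval, initially $(0,U)$. Outside this interval, $p_e$ is the linear interpolation of the values already fixed. The adversary answers the $j$th query inside the interval with $(2U)^{-j}$, and moves the nearer end to the query point. Once the length falls below 4, it commits to an interior integer $k_e$.

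For every interior integer $k_e$, interpolating through $(k_e,0)$ gives a convex function. To see this, move inward from either end, and consider a queried point of value $p$. The preceding value is at least $2Up$, so the preceding slope has magnitude at least $p$. The following slope has magnitude at most $p$. Moreover, all slopes are at least $-1$, so the arc costs are nondecreasing.

A query at most halves the interval. After at most $\log_2U-2$ queries to an arc, $k_e$ is still undetermined. This proves the following.

**Theorem 5.** *For $m\ge2$ and $U\ge8$, every deterministic algorithm that outputs an optimal flow for (1) makes $\Omega(m\log U)$ evaluations in the worst case, even if all costs are nondecreasing and vanish at zero.* ♦
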